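# Generalized Circulation Can Be Approximated in NC

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized network, flow is multiplied by a given positive number whenever it crosses an edge. The generalized circulation problem asks for a flow, within given capacities, that meets the largest possible multiple of given nonnegative demands. For networks with $n$ nodes and $m$ edges, Cohen and Megiddo find a $(1-\epsilon)$-optimal flow in $\tilde O(mn\log\epsilon^{-1})$ parallel arithmetic steps. We reduce this bound to $\log^{O(1)}m\cdot\log\epsilon^{-1}$, with polynomially many processors. The multipliers, capacities and demands may have arbitrary magnitudes.

The bound follows from a theorem about all linear programs with at most two nonzero entries per column, apart from bounds on the variables. This class includes minimum-cost generalized flow. Given feasible primal and dual solutions of such a program, we halve their duality gap in polylogarithmic time and keep both exactly feasible.

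The algorithms are deterministic reductions to testing a bipartite graph for a perfect matching, which was recently shown to be in NC. For rational input of length $L$, they are NC algorithms whenever $\epsilon\ge 2^{-\log^{O(1)}L}$. The exact problems are P-hard.

## 1. Introduction

Consider a digraph with $n$ nodes and $m$ edges, in which every edge $e=(v,w)$ has a *multiplier* $a_e>0$ and a *capacity* $u_e\in(0,\infty]$. Sending $x_e$ units along $e$ removes $x_e$ units from $v$ and delivers $a_ex_e$ units to $w$. Such a graph is a *generalized network*. Its matrix $A$ has the column $a_e\mathbf 1_w-\mathbf 1_v$ for the edge $e$, where $\mathbf 1_v$ denotes a unit vector. Given demands $b\ge0$, $b\ne0$, the *generalized circulation* problem is

$$(GC)\qquad \text{Maximize } t\quad\text{subject to}\quad Ax=tb,\quad 0\le x\le u .$$

We denote the optimum by $t^*$, and call a feasible flow $\alpha$-*optimal* if $t\ge\alpha t^*$.

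Cohen and Megiddo [4] obtain a $(1/m)$-optimal flow from one uncapacitated problem with costs $1/u_e$. By repeating this step in the residual network, they find a $(1-\epsilon)$-optimal flow in $\tilde O(mn\log\epsilon^{-1})$ parallel time, whatever the numbers in the input. This gave a strongly polynomial approximation algorithm at a time when no exact one was known.

For sequential computation, that distinction between exact and approximate solution has since disappeared [24, 18, 6]; see also [22] for general linear programming. For parallel computation, a fast exact algorithm is unlikely, because ordinary maximum flow is P-complete [8]. We show that approximation can be done in polylogarithmic time.

Time is counted in parallel arithmetic operations and comparisons on real numbers, and $0<\epsilon\le1/2$.

**Theorem 1.1** *There is an algorithm that finds a $(1-\epsilon)$-optimal solution of (GC), or reports that (GC) is unbounded, in $\log^{O(1)}m\cdot\log\epsilon^{-1}$ time with $m^{O(1)}$ processors.*

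The proof goes through the capacitated *generalized transshipment* problem

$$(GT)\qquad \text{Maximize } p^Tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u .$$

Here $A$ is any real $n\times m$ matrix with at most two nonzero entries per column, and $b$ and the *profits* $p$ have arbitrary signs.

**Theorem 1.2** *Given feasible solutions of (GT) and of its dual with duality gap $G$, one can find feasible solutions with duality gap at most $\epsilon G$ in $\log^{O(1)}m\cdot\log\epsilon^{-1}$ time with $m^{O(1)}$ processors.*

**Theorem 1.3** *Suppose the input, including the starting solutions in Theorem 1.2, is rational and has length $L$. Let $L'=L+\log\epsilon^{-1}$. Then both tasks can be performed by uniform Boolean circuits of size $L'^{O(1)}$ and depth $\log^{O(1)}L'\cdot\log\epsilon^{-1}$.*

The algorithms use a test for bipartite perfect matching as a black box. They are deterministic by the theorem of Chatterjee, Ghosh, Gurjar, Raj and Thierauf [3] that this test is in NC. With the classical randomized test (see [13]), the same proofs give Monte Carlo algorithms.

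When all numbers are polynomially bounded and an inverse polynomial additive error is acceptable, the dual problem can be discretized and solved as a minimum cut. This idea is due to Hochbaum and Naor [11]; see also [1]. The difficulty lies in the range of the numbers. A change of units at the nodes removes part of it. But in any units, a cycle of gain $1+\delta$ that carries a flow of $1/\delta$ generates a whole unit. Such cycles can occur at many scales and share edges.

We deal with them as follows. Dual prices are almost constant on a strongly connected set of edges with huge capacities and multipliers close to 1. Once that price is fixed, the flow inside the set is an ordinary circulation problem. We solve it for all prices on a grid at once, and replace the set by a polygon that records its trade-off between profit and generated flow. Different scales use the same capacity independently, which costs only a constant factor. The residual iteration of [4] then removes this factor.

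Section 2 gives definitions and reviews earlier bounds. Section 3 treats small numbers and ordinary networks. Section 4 contains the constant-factor step. In Section 5 we apply it to transshipment and circulation, and in Section 6 to bidirected networks. Section 7 deals with rational data, and Section 8 discusses the limits of the results.

## 2. The generalized transshipment problem

We write $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=\max\{-\alpha,0\}$, coordinatewise for vectors. We set $1/\infty=0$ and $\infty\cdot0=0$, and assume $n\le2m$.

A computation is *fast* if it takes polylogarithmic time and polynomially many processors in $m$. When a statement has a size parameter $M$ or $R$, the bounds are in terms of that parameter. Sorting, reachability and linear systems [5] are fast. So are optimal walks under additive or multiplicative weights, by repeated squaring.

**Definition 2.1** For a vector of *prices* $y\in\mathbb R^n$, put
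$$p_e(y)=p_e+(A^Ty)_e,\qquad D(y)=\sum_e u_e\,p_e(y)^+-b^Ty .$$
The dual of (GT) is to minimize $D(y)$, and $y$ is *feasible* if $D(y)<\infty$. For feasible $x$ and $y$,
$$\operatorname{gap}(x,y)=D(y)-p^Tx=\sum_e\big[(u_e-x_e)\,p_e(y)^++x_e\,p_e(y)^-\big].\tag{1}$$

**Definition 2.2** The *residual instance* at a feasible pair $(x,y)$ has right-hand side $0$ and two columns for every $e$:

i. the column $A_e$, with capacity $u_e-x_e$ and profit $p_e(y)$;

ii. the column $-A_e$, with capacity $x_e$ and profit $-p_e(y)$.

Columns of capacity zero are dropped.

A feasible pair of the residual instance can be added to $(x,y)$. By (1), the sum is a feasible pair with the same gap as the residual pair. The residual optimum is the original optimum minus $p^Tx$.

We call $A$ *monotone* if each column has at most one positive and at most one negative entry. Up to positive scaling of the columns, these are the matrices of generalized networks. Loops account for columns with fewer than two nonzero entries. Scaling a column scales $p_e(y)$ and $1/u_e$ by the same factor, so inequalities between such quantities are unaffected. A network is *ordinary* if all its multipliers are 1.

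Table 1 lists parallel time bounds for (GC). We know of no earlier algorithm that achieves even a constant factor in polylogarithmic time with polynomially many processors.

| Algorithm | Parallel arithmetic steps |
|---|---|
| Cohen and Megiddo [4] | $\tilde O(mn\log\epsilon^{-1})$ |
| Interior point method, Lee and Sidford [14] | $\tilde O(\sqrt n\,(L+\log\epsilon^{-1}))$ |
| Theorem 1.1 | $\log^{O(1)}m\cdot\log\epsilon^{-1}$ |

Table 1: Computing a $(1-\epsilon)$-optimal flow with polynomially many processors

Serna and Spirakis [21] approximate ordinary maximum flow in randomized NC. Luby and Nisan [16] approximate explicit packing programs in time polynomial in $\epsilon^{-1}$ and the logarithm of the size, but the packing formulation of (GC) has exponential size. For ordinary minimum-cost flow, the parallel scaling algorithms of [19] depend on the bit length of the data, and the strongly polynomial algorithm in [12] has depth $\tilde O(m)$. The approximation algorithm of [9] has subpolynomial depth for undirected ordinary networks with polynomially bounded data. For minimum-cost generalized flow, an iteration of Wayne's algorithm [25] improves the optimality gap by a factor $1-1/m$.

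We will need to discard unwanted surplus.

**Proposition 2.3** *Let $A$ be monotone, $x\ge0$ and $Ax\ge d\ge0$. A vector $x'$ with $0\le x'\le x$ and $Ax'=d$ can be found fast.*

*Proof:* Let $I_v=\sum_eA_{ve}^+x_e$. Let $Q_{vw}$ be the sum of $A_{ve}^-x_e$ over the columns whose positive entry is in row $w$. Then $I_v\ge d_v+\sum_wQ_{vw}$.

Let $S$ be the set of nodes that reach the support of $d$ along pairs with $Q_{vw}>0$. From $v\in S$, a random walk succeeds with probability $d_v/I_v$, moves to $w\in S$ with probability $Q_{vw}/I_v$, and otherwise fails. The walk terminates with probability 1. Hence the success probabilities $\rho_v$ solve a nonsingular linear system.

Put $\rho=0$ outside $S$. Then $I_v\rho_v-\sum_wQ_{vw}\rho_w=d_v$ for all $v$. Set $x'_e=\rho_wx_e$ if column $e$ has its positive entry in row $w$, and $x'_e=0$ if it has none. ∎

## 3. Two special cases

### 3.1. Small numbers

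The value of a maximum flow with polynomially bounded integer capacities reduces in NC to tests for bipartite perfect matching (see [13]). A minimum cut can be read from such values. Indeed, a node lies on the source side of the minimal minimum cut if and only if a new unit edge from that node to the sink raises the value. This is our only use of matching.

**Proposition 3.1** *Let $A$ be monotone. Suppose the integer $R\ge2$ bounds $m$, $n$, and the absolute values of the entries of $A$, $p$ and $d\in\mathbb R^n$. Put*
$$P(x)=p^Tx-\|(Ax+d)^-\|_1,\qquad \Phi(y)=d^Ty+\sum_ep_e(y)^+ .$$
*Then $P(x)\le\Phi(y)$ for all $x\in[0,1]^m$ and $y\in[0,1]^n$. Such a pair with $\Phi(y)-P(x)\le1/R$ can be found fast.*

*Proof:* $P$ and $\Phi$ are the minimum over $y$ and the maximum over $x$ of $p^Tx+y^T(Ax+d)$. This gives the first claim.

Let $\nu=1/(2R^2)$ and $\psi(\alpha)=\max_{0\le\xi\le1}(\alpha\xi-\nu\xi^2/2)$. The function $\psi$ is convex and 1-Lipschitz. Put $H(y)=d^Ty+\sum_e\psi(p_e(y))$. By the minimax theorem,
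$$F(p):=\min_yH(y)=\max_x\big(P(x)-\tfrac\nu2\|x\|_2^2\big).$$

We first minimize $H$ within any given inverse polynomial error $\delta$. For a suitable $N=R^{O(1)}$, restricting $y$ to multiples of $1/N$ costs at most $\delta/2$. Let $\xi_{v,i}\in\{0,1\}$ indicate that $y_v\ge i/N$.

A term of $H$ that involves two variables has the form $\psi(p_e+\beta y_w-\alpha y_v)$ with $\alpha,\beta>0$. Its mixed second differences on the grid are nonpositive, by convexity. So it equals an affine function of $\xi$ plus
$$\sum_{i,j}c_{ij}\,\xi_{w,j}(1-\xi_{v,i}),\qquad c_{ij}\ge0 .$$
The other terms are affine in $\xi$. Thus $H$ is, up to a constant, a cut function of a digraph of size $R^{O(1)}$ with capacities at most $R^{O(1)}$. Edges of large polynomial capacity enforce $\xi_{v,i+1}\le\xi_{v,i}$. Round the capacities to multiples of an inverse polynomial, so that no cut changes by more than $\delta/4$. A minimum cut then gives $y$ with $H(y)\le F(p)+\delta$.

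We recover $x$ by finite differences. Let $x^*$ attain the maximum in the formula for $F(p)$. Strong concavity gives, for $\tau>0$,
$$\tau x_e^*\le F(p+\tau\mathbf 1_e)-F(p)\le\tau x_e^*+\tau^2/(2\nu).$$
Take $\zeta=1/(24R^3)$, $\tau=\nu\zeta$ and $\delta=\tau\zeta$. Then $m+1$ parallel evaluations of $F$ give $x\in[0,1]^m$ with $\|x-x^*\|_\infty\le2\zeta$. Hence $P(x)\ge F(p)-6R^2\zeta$. Also $\Phi(y)\le H(y)+\nu m/2\le F(p)+\delta+1/(4R)$. The difference is at most $1/R$. ∎

### 3.2. Ordinary networks

A *circulation* in an ordinary network is a vector $f$ with $0\le f\le u$ that is conserved at every node. The next proposition puts no bound on the range of the capacities.

**Proposition 3.2** *Consider an ordinary network and an integer $M\ge\max\{m,n,2\}$. Suppose the profits satisfy $q_e\le M/u_e$ for all $e$. One can find fast a circulation $f$ with $q^Tf\ge0$, such that every circulation has profit at most $4q^Tf+1/M$.*

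*Proof:* The edges of positive profit contribute at most $M^2$ in total. So an optimal circulation satisfies $f_e\le w_e:=\min\{u_e,M^2/q_e^-\}$. We have $|q_e|w_e\le M^2$, and $w_e=\infty$ only if $q_e=0$. If all $w_e$ are infinite, return $0$.

Let $\ell_1$ be the smallest $w_e$. Let $\ell_{k+1}$ be the smallest finite $w_e$ that is at least $M\ell_k$. Pointer jumping finds this sequence. *Subproblem $k$* consists of the edges with $w_e\ge\ell_k$, with capacities $\min\{w_e,M^2\ell_k\}$.

Decompose an optimal circulation into at most $m$ cycle flows, and keep those of positive profit. On each such cycle, the least $w_e$ lies in $[\ell_k,M\ell_k)$ for some $k$. The cycle flows that belong to $k$ add up to a circulation of subproblem $k$. Therefore the optima of the subproblems add up to at least the original optimum.

On the other hand, the capacities of $e$ over all subproblems add up to at most
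$$2w_e+w_e(1+M^{-1}+M^{-2}+\cdots)\le4w_e .$$
It thus suffices to find a circulation $f^k$ within $M^{-2}$ of the optimum of each subproblem. We return $\frac14\sum_kf^k$, or $0$ if that is better.

In subproblem $k$, measure flow in units of $\ell_k$. The capacities then lie in $[1,M^2]$ and the profits in $[-M^2,M^2]$. Delete the edges that lie on no cycle. Use Proposition 3.1 to maximize $q^Tx-4M^3d(x)$ within $M^{-2}$, where $d(x)$ is the total deficit of $x$.

In each strongly connected component, send all surplus to a root, and from there to the deficits, along simple paths. This correction $r$ has $r_e\le2d(x)$ and $|q^Tr|\le2M^3d(x)$. So $f^k=(x+r)/(1+2d(x))$ is a circulation of the subproblem. Since $q^Tf^k\le M^2$,
$$q^Tf^k=q^T(x+r)-2d(x)\,q^Tf^k\ge q^Tx-4M^3d(x).\qquad∎$$

**Remark 3.3** Suppose every circulation of an ordinary network has profit at most $\Lambda$. Then no cycle has positive total weight under the weights $q_e-\Lambda/u_e$, since filling such a cycle would earn more than $\Lambda$. Let $z_v\ge0$ be the largest weight of a walk that starts at $v$. Every edge $e=(v,w)$ then satisfies $q_e+z_w-z_v\le\Lambda/u_e$.

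## 4. Obtaining a constant-factor approximation

In this section $A$ is monotone and surplus may be discarded. We write
$$\mathrm{OPT}^+=\max\{p^Tx : Ax\ge0,\ 0\le x\le u\}.$$

### 4.1. Choosing units

The *gain* $\gamma(W)$ of a walk $W$ is the product of its multipliers. A node is *dry* if it cannot be reached from a cycle of gain greater than 1. An edge is dry if its tail is dry. An edge that is not dry has no dry endpoint.

For a dry node $v$, let $\mu_v\ge1$ be the largest gain of a walk that starts at $v$ and stays among the dry nodes. Put $\mu_v=0$ elsewhere. Then $A^T\mu\le0$, and so
$$x\ge0,\quad Ax\ge0,\quad (A^T\mu)_e<0\qquad\Longrightarrow\qquad x_e=0.\tag{2}$$
This applies in particular to every edge that leaves the set of dry nodes.

The units come from the uncapacitated problem of [4], with costs $1/u_e$. We solve it only within a polynomial factor. The exchange argument below resembles the one used for path covers in [6].

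**Proposition 4.1** *One can find fast a vector $\pi\ge0$ that vanishes on the dry nodes, and for every other node $v$ a vector $g^v\ge0$ that vanishes on the dry edges, such that*

i. $Ag^v=\mathbf 1_v$ *and* $\sum_eg^v_e/u_e\le\pi_v/2$;

ii. $(A^T\pi)_e\le32n^2/u_e$ *for every edge $e$ that is not dry.*

*Proof:* Delete the dry nodes. Let $\pi_v^*=\min\{\sum_eg_e/u_e: Ag=\mathbf 1_v,\ g\ge0\}$. Every edge $e=(v,w)$ satisfies
$$a_e\pi_w^*\le\pi_v^*+1/u_e.\tag{3}$$

For a walk $W=(e_1,\dots,e_k)$, let $\rho(W)=\min_iu_{e_i}a_{e_i}\cdots a_{e_k}$. This is the amount $W$ can deliver if each traversal of an edge respects its capacity. The empty walk has $\gamma=1$ and $\rho=\infty$. Concatenation satisfies
$$\gamma(WW')=\gamma(W)\gamma(W'),\qquad\rho(WW')=\min\{\rho(W)\gamma(W'),\rho(W')\}.$$
Both expressions are nondecreasing in all their arguments.

We claim that the walks between two given nodes with at most $k$ edges have at most $mk+1$ maximal pairs $(\gamma,\rho)$. At most one maximal pair has $\rho=\infty$. Suppose two walks with maximal pairs attain their finite $\rho$ at the same edge $e$, in the same position. Join the prefix of larger gain, the edge $e$, and the suffix of larger gain. Each prefix can deliver $u_e$, and each suffix can accept $a_eu_e$. So the new walk has $\gamma$ and $\rho$ at least as large as both old ones, and the two pairs coincide. This proves the claim.

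Let $h$ be the power of two with $n\le h<2n$. By the claim, repeated squaring finds fast all maximal pairs for walks with at most $h$ edges, together with walks that attain them. From these we compute
$$\sigma_v=\max_{C,Q}\ \min\big\{\rho(C)\,(1-1/\gamma(C))\,\gamma(Q),\ \rho(Q)\big\}.$$
Here $C$ is a closed walk with $\gamma(C)>1$, $Q$ leads from the base of $C$ to $v$, and both have at most $h$ edges.

Let $g^v$ deliver one unit to $v$ along the best pair $C,Q$. Each traversal of an edge costs at most $1/\sigma_v$, so $g^v$ costs at most $2h/\sigma_v$.

Conversely, we use the decomposition theorem for generalized flows (see [7]). Every $g\ge0$ with $Ag=\mathbf 1_v$ is a sum of nonnegative vectors of two kinds: vectors in the kernel of $A$, and flows that are generated on a simple cycle and carried to $v$ on a simple path. So a flow of the second kind attains $\pi_v^*$, and none of its edges costs more than $\pi_v^*$. Hence
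$$1/\sigma_v\le\pi_v^*\le2h/\sigma_v .$$

Let $V_1=\{v:\sigma_v<\infty\}$. For $e=(v,w)$ inside $V_1$, put $\lambda_e=(1+\sigma_v/u_e)/a_e$. By (3), $\pi_w^*\le\lambda_e\pi_v^*$. Since $\pi^*>0$ on $V_1$, no cycle has $\prod\lambda_e<1$.

For $w\in V_1$, let $\pi'_w$ be the minimum of $(2h/\sigma_v)\prod_{e\in W}\lambda_e$ over all $v\in V_1$ and all walks $W$ from $v$ to $w$ inside $V_1$. Put $\pi'=0$ outside $V_1$. Then
$$\pi_v^*\le\pi'_v\le2h/\sigma_v\le2h\pi_v^* .$$
An edge inside $V_1$ has $a_e\pi'_w-\pi'_v\le\pi'_v\sigma_v/u_e\le2h/u_e$. If $v\notin V_1$, then $\pi_v^*=0$, and (3) gives $a_e\pi'_w\le2h/u_e$. If $w\notin V_1$, then $a_e\pi'_w-\pi'_v\le0$. The vector $\pi=4h\pi'$ therefore satisfies i and ii. ∎

### 4.2. The scaled problem

Multiplying row $v$ by $\pi_v$ gives a matrix whose column sums are bounded above relative to the capacities. The next proposition handles such matrices and is the main step of the paper. Let $s_e$ be the sum of column $e$, and put $P(x)=p^Tx-\|(Ax)^-\|_1$.

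**Proposition 4.2** *Let $M\ge\max\{m,n,100\}$ be an integer. Suppose $s_e\le M/u_e$ and $|p_e|\le M/u_e$ for all $e$. One can find fast vectors $0\le x\le u$ and $y\ge0$ such that*
$$\mathrm{OPT}^+\le12P(x)+2/M\qquad\text{and}\qquad p_e(y)\le\frac{12P(x)+2/M}{u_e}\quad\text{for all }e .$$

Scale each nonzero column so that its largest absolute entry is 1. Scale a zero column to capacity 1, or delete it if its capacity is infinite, in which case its profit is 0. Put
$$\kappa=M^{-4},\qquad\theta=M^{-13},\qquad B=M^{21},\qquad\bar u_e=\min\{u_e,B\}.$$

Call $e$ *stiff* if $u_e\ge1/\theta$ and $|s_e|\le\theta$. A stiff edge has a negative entry in some row $v$ and a positive entry in some row $w$. One of these has absolute value 1, so
$$A_e=(\mathbf 1_w-\mathbf 1_v)+s_e\mathbf 1_{o(e)}\qquad\text{for some }o(e)\in\{v,w\}.\tag{4}$$

We regard the stiff edges as an ordinary network. Its circulations are *stiff circulations*, and its strongly connected components are *clusters*. Each cluster $C$ has a root $v_C$. Treating gains as profits in an ordinary network is in the spirit of Truemper [23].

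**Algorithm 4.3** [Solve the scaled problem]

i. For every cluster $C$ and every $Y\in\{\kappa,2\kappa,\dots,1\}$, apply Proposition 3.2 to the stiff edges inside $C$. Use the profits $p_e+Ys_e$, and $M^4$ in place of $M$. Let $Z_C$ be the convex hull of $0$ and the resulting circulations $f^{C,Y}$.

ii. Find $0\le\bar x\le\bar u$, circulations $f^C\in Z_C$, and $\bar y\in[0,1]^n$ such that $\Phi-\bar P\le\kappa$, where
$$\bar P=p^T\Big(\bar x+\sum_Cf^C\Big)-\Big\|\Big(A\bar x+\sum_C(s^Tf^C)\mathbf 1_{v_C}\Big)^-\Big\|_1,$$
$$\Phi=\sum_e\bar u_e\,p_e(\bar y)^++\sum_C\phi_C,\qquad\phi_C=\max_{f\in Z_C}\,(p+\bar y_{v_C}s)^Tf .$$

iii. Let $f=\sum_Cf^C$. For every stiff edge $e$ inside a cluster $C$, send $|s_e|f_e$ units along a simple stiff path. The path goes from $o(e)$ to $v_C$ if $s_e>0$, and from $v_C$ to $o(e)$ otherwise. Let $g$ be the sum of these ordinary flows. Output $x=(\bar x+f+g)/3$.

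iv. Let $y^0_v=\bar y_v+2\kappa$ and $\Lambda=4\Phi+1/M$. Let $z_v$ be the largest weight of a stiff walk from $v$, under the weights $p_e(y^0)-\Lambda/u_e$. Output $y_v=y_v^0+\kappa+z_v$.

**Correctness.** We first consider the flow.

**Proposition 4.4** *Step ii can be performed fast. Moreover, $0\le x\le u$, $\ 3P(x)\ge\Phi-2\kappa$, and $0\le\Phi\le3M^2$.*

*Proof:* Suppose $C$ contains $m_C$ stiff edges, and let $f'=f^{C,Y}$. Both $|p^Tf'|$ and $\sum_es_e^+f'_e$ are at most $Mm_C$. Since $(p+Ys)^Tf'\ge0$ and $\kappa\le Y\le1$, we get $\sum_es_e^-f'_e\le2Mm_C/\kappa$. Consequently, for any choice of $f^C\in Z_C$,
$$\sum_C\sum_e|s_e|f_e^C\le3M^6.\tag{5}$$

Map $Z_C$ to the plane by $f\mapsto(s^Tf,p^Tf)$. Let $(E_0,F_0),\dots,(E_k,F_k)$ be the vertices of the upper boundary of the image, from left to right. Since this boundary is concave,
$$\max_{f\in Z_C}(p+Ys)^Tf=F_0+YE_0+\sum_{i=1}^k\big(F_i-F_{i-1}+Y(E_i-E_{i-1})\big)^+ .$$

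Represent $C$ by a constant profit $F_0$, a constant term $E_0\mathbf 1_{v_C}$, and $k$ columns of capacity 1. Column $i$ is $(E_i-E_{i-1})\mathbf 1_{v_C}$ and has profit $F_i-F_{i-1}$. Any use of these columns gives a point on or below the upper boundary. We take for $f^C$ a preimage of the boundary point above it.

After the edges are scaled from capacity $\bar u_e$ to capacity 1, all data are bounded by $M^{22}$. So Proposition 3.1 performs step ii. Also $0\le\Phi\le\bar P+\kappa\le2M^2+\kappa$.

By (5), $g_e\le3M^6\le u_e$ on stiff edges, so $x\le u$. By (4),
$$A(f+g)=\sum_C(s^Tf^C)\mathbf 1_{v_C}+\sum_es_eg_e\mathbf 1_{o(e)} .$$
A stiff edge has $|s_e|\le\theta$ and $|p_e|\le M\theta$. Thus $\sum_e(|s_e|+|p_e|)g_e\le6M^8\theta\le\kappa$. It follows that $3P(x)=P(\bar x+f+g)\ge\bar P-\kappa\ge\Phi-2\kappa$. ∎

Next we show that the prices $y^0$ bound the profit of small flows and stiff circulations together.

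**Proposition 4.5** *If $0\le r\le\bar u$ and $f'$ is a stiff circulation, then $\sum_ep_e(y^0)(r_e+f'_e)\le\Lambda$.*

*Proof:* Since $p_e(y^0)=p_e(\bar y)+2\kappa s_e$,
$$\sum_ep_e(y^0)r_e\le\sum_e\bar u_e\,p_e(\bar y)^++2\kappa M^2 .$$

A stiff edge $e=(v,w)$ has $p_e(\bar y)\le\Phi/\bar u_e\le3M^2\theta$. By (4), $\bar y_w-\bar y_v\le4M^2\theta$. So two values of $\bar y$ in one cluster differ by at most $4M^3\theta\le\kappa$.

Fix a cluster $C$, and let $Y$ be the smallest grid point with $Y\ge\bar y_{v_C}$. Then $Y-\bar y_{v_C}\le\kappa$, and $0\le y_v^0-Y\le3\kappa$ for all $v\in C$. Let $f''$ be the part of $f'$ inside $C$. We use in turn (4), the guarantee of step i, and the definition of $\phi_C$:
$$\begin{aligned}\sum_ep_e(y^0)f''_e=\sum_e\big(p_e+s_ey^0_{o(e)}\big)f''_e&\le(p+Ys)^Tf''+3\kappa Mm_C\\&\le4(p+Ys)^Tf^{C,Y}+\kappa+3\kappa Mm_C\\&\le4\phi_C+\kappa+7\kappa Mm_C .\end{aligned}$$

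A stiff circulation vanishes on edges between clusters. The total is therefore at most $4\Phi+10\kappa M^2\le\Lambda$. ∎

*Proof of Proposition 4.2:* By Proposition 4.4, $\Lambda+2\kappa M\le12P(x)+2/M$. It suffices to show that $\mathrm{OPT}^+\le\Lambda$ and $p_e(y)\le(\Lambda+2\kappa M)/u_e$.

Let $x^*$ attain $\mathrm{OPT}^+$. Summing the inequalities $Ax^*\ge0$ gives $s^Tx^*\ge0$, and hence $\sum_e|s_e|x_e^*\le2M^2$. An edge that is not stiff has $u_e<1/\theta$ or $|s_e|>\theta$. It therefore carries at most $2M^2/\theta$.

Consider the restriction of $x^*$ to the stiff edges as an ordinary flow. By (4) and $Ax^*\ge0$, its total deficit is at most $2M^2+2M^3/\theta\le B$. Subtract a stiff circulation $f'$ so that the remaining stiff flow is acyclic. No edge of an acyclic flow carries more than the total deficit. Thus $r=x^*-f'$ satisfies $0\le r\le\bar u$. Since $y^0\ge0$, Proposition 4.5 gives
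$$\mathrm{OPT}^+\le\sum_ep_e(y^0)x_e^*\le\Lambda .$$

We turn to $y$. By Proposition 4.5 and Remark 3.3, the vector $z$ is well defined. Applying Proposition 4.5 to a single edge gives
$$p_e(y^0)\le\Lambda/\bar u_e\le\Lambda/u_e+\Lambda/B .$$
So $0\le z_v\le\delta:=M\Lambda/B$. Since $\Lambda\le13M^2$, we have $2\delta\le\kappa\theta$. There are three cases.

- If $e=(v,w)$ is stiff, then $p_e(y)=p_e(y^0)+z_w-z_v+s_e(\kappa+z_{o(e)})\le(\Lambda+2\kappa M)/u_e$.
- If $s_e<-\theta$, then $p_e(y)\le p_e(y^0)-\kappa\theta+\delta\le\Lambda/u_e$.
- Otherwise $u_e\le M/\theta\le B$. Then $\delta\le\kappa M/u_e$, and $p_e(y)\le p_e(y^0)+\kappa s_e+\delta\le(\Lambda+2\kappa M)/u_e$. ∎

### 4.3. Arbitrary data

**Proposition 4.6** *Let $M\ge\max\{m,32n^2,100\}$ be an integer, and suppose $\sum_eu_ep_e^+\le1$. One can find fast $0\le x\le u$ with $Ax\ge0$, and $y\ge0$, such that the number $\Lambda=12p^Tx+3/M$ satisfies*
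$$\mathrm{OPT}^+\le\Lambda\qquad\text{and}\qquad p_e(y)\le2\Lambda/u_e\quad\text{for all }e .$$

*Proof:* An optimal solution has $p_e^-x_e\le1$. So $\mathrm{OPT}^+$ is unchanged if we use the capacities $u'_e=\min\{u_e,1/p_e^-\}$, which satisfy $|p_e|\le1/u'_e$. We work with $u'$ until the last paragraph. By (2), the problem splits into a problem on the dry edges and a problem on the other edges.

*The edges that are not dry.* Apply Proposition 4.1 and multiply each row $v$ by $\pi_v$. This preserves or relaxes the constraints, and the result satisfies the hypotheses of Proposition 4.2. We obtain a flow $\hat x$, and prices which we multiply by $\pi_v$ to return to the original units.

Put $d=\sum_v\pi_v(A\hat x)_v^-$, so that $P(\hat x)=p^T\hat x-d$. The vector $r=\sum_v(A\hat x)_v^-\,g^v$ covers all deficits, and $\sum_er_e/u'_e\le d/2$. Hence $x'=(\hat x+r)/(1+d/2)$ satisfies $0\le x'\le u'$ and $Ax'\ge0$. Since $|p^Tr|\le d/2$ and $p^Tx'\le1$,
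$$p^Tx'=p^T(\hat x+r)-\tfrac d2\,p^Tx'\ge P(\hat x).$$
Thus $\Lambda_1=12p^Tx'+2/M$ bounds the optimum of this part, and $p_e(y)\le\Lambda_1/u'_e$ on its edges.

*The dry edges.* Only those with $(A^T\mu)_e=0$ can carry flow. After the dry rows are scaled by $\mu$, these edges form an ordinary network, in which $Ax\ge0$ forces conservation. Proposition 3.2 gives a circulation $f$ with $p^Tf\ge0$ such that $\Lambda_2=12p^Tf+1/M$ bounds the optimum of this part.

Remark 3.3 gives prices on the dry nodes with $p_e(y)\le\Lambda_2/u'_e$ on these edges. Add to $y$ a multiple of $\mu$ large enough to make $p_e(y)\le0$ on the remaining dry edges. This changes no other $p_e(y)$.

*Conclusion.* Put $x=x'+f$. Then $\Lambda=\Lambda_1+\Lambda_2\ge\mathrm{OPT}^+$. Both summands are nonnegative, so
$$p_e(y)\le\Lambda/u'_e\le\Lambda/u_e+\Lambda p_e^-$$
for all $e$. We output $y'=y/(1+\Lambda)$, for which
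$$(1+\Lambda)\,p_e(y')=p_e(y)+\Lambda p_e\le\Lambda/u_e+\Lambda p_e^+\le2\Lambda/u_e .\qquad∎$$

## 5. Transshipment and circulation

### 5.1. Reducing the duality gap

The prices of Proposition 4.6 certify its flow only within a factor $O(m)$. We therefore improve the flow until very little profit remains, and only then use the prices.

**Proposition 5.1** *Let $A$ be monotone, $b=0$ and $D(0)\le1$. One can find fast $0\le x\le u$ with $Ax\ge0$, and $y\ge0$, such that $D(y)-p^Tx\le1/8$.*

*Proof:* For every node, add a disposal column $-\mathbf 1_v$ with profit 0 and infinite capacity. The enlarged instance of (GT) has optimum $\mathrm{OPT}^+$, and $D(y)$ is unchanged for $y\ge0$. Its residual instances have at most $m'=2(m+n)$ columns. Choose $M=m^{O(1)}$ large enough for Proposition 4.6, and such that $\eta=3/M\le1/(400m')$.

Start with $x=0$ and repeat the following step. Apply Proposition 4.6 to the residual instance at $(x,0)$, and send any surplus into the disposal columns. If the resulting flow has positive profit, add it to $x$. The hypothesis of Proposition 4.6 holds throughout, because $\operatorname{gap}(x,0)=D(0)-p^Tx\le1$.

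Let $\Delta=\mathrm{OPT}^+-p^Tx$. Initially $\Delta\le1$, and each step gains at least $(\Delta-\eta)/12$. After $O(\log m)$ steps we have $\Delta\le2\eta$. One more application of Proposition 4.6 then has $\Lambda\le12\Delta+\eta\le25\eta$. Its prices satisfy $\operatorname{gap}(x,y)\le2m'\Lambda\le1/8$. ∎

To restore exact conservation, we combine a solution that has only surpluses with one that has only deficits. This follows the pattern of the Mendelsohn–Dulmage theorem for matchings.

**Proposition 5.2** *Let $A$ be monotone, $b=0$ and $D(0)<\infty$. One can find fast a feasible pair of (GT) with gap at most $\frac78D(0)$.*

*Proof:* If $D(0)=0$, return $(0,0)$. Otherwise scale the profits so that $D(0)=1$. Apply Proposition 5.1 to $A$ and to $-A$, and negate the prices in the second case. We get pairs $(x^1,y^1)$ and $(x^2,y^2)$ with $Ax^1\ge0\ge Ax^2$ and $D(y^i)-p^Tx^i\le1/8$.

If $D(y^i)\le7/8$ for some $i$, return $(0,y^i)$. Otherwise $p^Tx^i>3/4$ for both $i$.

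In that case let $w=x^1-x^2$, so that $Aw\ge-Ax^2\ge0$. Negate the columns with $w_e<0$ and apply Proposition 2.3 to $|w|$. This gives $w'$, coordinatewise between $0$ and $w$, with $Aw'=-Ax^2$. The vector $x=x^2+w'$ satisfies $Ax=0$, and each $x_e$ lies between $x_e^1$ and $x_e^2$.

Each term of $1-p^Tx=\sum_e(u_ep_e^+-p_ex_e)$ is nonnegative and monotone for $x_e\in[0,u_e]$. Therefore
$$1-p^Tx\le(1-p^Tx^1)+(1-p^Tx^2)<1/2 .$$
Return $(x,0)$. ∎

*Proof of Theorem 1.2 for monotone $A$:* Apply Proposition 5.2 to the residual instance at the current pair, and add the result to that pair. The gap falls by a factor $7/8$, so $O(\log\epsilon^{-1})$ rounds suffice. ∎

### 5.2. Generalized circulation

**Algorithm 5.3** [Compute a $(1/4)$-optimal flow]

i. If a node of positive demand is dry, conclude that $t^*=0$. Otherwise apply Proposition 4.1. If $\pi^Tb=0$, conclude that (GC) is unbounded. Otherwise put $t_0=1/\pi^Tb$.

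ii. Do the following in parallel for all $\tau=2^jt_0$ with $1\le2^j\le32mn^2$. For every $v$ with $b_v>0$, add a column $-\tau b_v\mathbf 1_v$ with capacity 1 and profit 1. Give the edges profit 0 and take the right-hand side $0$. Starting from the pair $(0,0)$, reduce the gap to $1/2$.

iii. Take the largest $\tau$ for which every new variable is at least $1/2$. Apply Proposition 2.3 to obtain a flow with $Ax=(\tau/2)b$.

*Proof of Theorem 1.1:* If a demand node is dry, then $\mu^Tb>0$, and $A^T\mu\le0$ forces $t^*=0$. Otherwise the flow $\sum_vb_vg^v$ meets the demands $b$ and costs at most $\pi^Tb/2$. If $\pi^Tb=0$, this flow uses only uncapacitated edges, and (GC) is unbounded. If $\pi^Tb>0$, it shows that $t^*\ge t_0$.

By (2) and Proposition 4.1, every feasible flow with $t\ge0$ has $t\,\pi^Tb=\pi^TAx\le32mn^2$. So one of the values $\tau$ lies in $(t^*/2,t^*]$.

In step ii, the initial gap is at most $n$, so $O(\log n)$ rounds suffice. If $\tau\le t^*$, all new variables can equal 1 simultaneously. In a solution within $1/2$ of the optimum, each is then at least $1/2$. Hence the algorithm is fast and its output is $(1/4)$-optimal.

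We now iterate as in [4]. If the current flow meets $tb$, the residual network has optimum $t^*-t$. Adding the output of Algorithm 5.3 for that network reduces $t^*-t$ by a factor $3/4$. After $O(\log\epsilon^{-1})$ iterations the flow is $(1-\epsilon)$-optimal. ∎

A budget can be accommodated as well.

**Corollary 5.4** *Consider a generalized network with demands $b\ge0$, costs $c\ge0$ and a given budget $\beta>0$. Suppose some flow with $Ax=b$ and $0\le x\le u$ costs at most $\beta$. A flow with $Ax=(1-\epsilon)b$, $0\le x\le u$ and cost at most $\beta$ can be found within the bounds of Theorem 1.1.*

*Proof:* Give the edges the profits $-c_e$. For $b_v>0$, add a column $-b_v\mathbf 1_v$ with variable $\lambda_v\in[0,1]$ and profit $4\beta/\epsilon$. Reduce the gap of $(0,0)$ from at most $4n\beta/\epsilon$ to $\epsilon\beta/2$. Then
$$\frac{4\beta}{\epsilon}\sum_v(1-\lambda_v)+c^Tx\le(1+\epsilon/2)\beta .$$
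In particular, $\lambda_v\ge1-\epsilon/2$. Multiply $x$ by $1-\epsilon/2$ and apply Proposition 2.3. ∎

## 6. Bidirected generalized networks

In a bidirected network, the two entries of a column may have the same sign. We use the standard doubling (see [10]). Write $A=A_1+A_2$, where $A_2$ contains one entry from each such column and is zero elsewhere. The matrix
$$\hat A=\begin{pmatrix}A_1&A_2\\-A_2&-A_1\end{pmatrix}$$
is monotone. Give both copies of a column its original capacity and profit.

*Proof of Theorem 1.2:* It remains to extend Proposition 5.2 to $A$. The doubled instance has $\hat D(0)=2D(0)$. Let $(x',x'')$ and $(y',y'')$ be the primal and dual solutions that Proposition 5.2 finds for it. Put $x=(x'+x'')/2$ and $y=(y'-y'')/2$.

Subtracting the two blocks of equations gives $Ax=0$. The number $p_e(y)$ is the average of the corresponding numbers for the two copies of $e$. By convexity, $D(y)\le\hat D(y',y'')/2$. The profit of $x$ is half that of $(x',x'')$. Hence $\operatorname{gap}(x,y)\le\frac78D(0)$. ∎

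Cohen and Megiddo treat bidirected circulation with a single source or a single sink. Our bound holds in that case too.

**Proposition 6.1** *Theorem 1.1 holds for every matrix with at most two nonzero entries per column, provided $b=\pm\mathbf 1_i$.*

*Proof:* By negating $A$ if necessary, assume $b=\mathbf 1_i$. In the doubled network, put a unit demand on the upper copy of $i$. Add an uncapacitated column that supplies the lower copy.

If $Ax=t\mathbf 1_i$ with $t\ge0$, then $(x,x)$ gives a solution of value $t$ of this instance. Conversely, suppose a solution $(x',x'')$ has value $t$ and takes $t'\ge0$ from the new column. Then $A(x'+x'')/2=\frac12(t+t')\mathbf 1_i$. So Algorithm 5.3 either detects unboundedness or yields a $(1/8)$-optimal flow. Iterate in the residual network. ∎

## 7. Rational data

Apart from its loops, the algorithm is a composition of a constant number of subroutines. Every number computed by a subroutine is given by a formula of polynomial size in its input, or by a quotient of determinants. On rational input each subroutine is therefore in NC, and no fractions need to be reduced. To keep the numbers from growing across iterations, we use a standard rounding argument.

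**Proposition 7.1** *Let $Cz\le d$ be an integer system of length $L$, and let $k\ge1$. There is a number $\delta=2^{-k-L^{O(1)}}$ with the following property. Given a rational $z$ that violates no constraint by more than $\delta$, one can find in NC a feasible $z'$ with $\|z'-z\|_\infty\le2^{-k}$. The length of $z'$ is polynomial in $L$, $k$ and $\log(2+\|z\|_\infty)$.*

*Proof:* By Cramer's rule, there is a power of two $T=2^{L^{O(1)}}$, at least 2 and at least the 1-norm of every row, with the following property. If $\|C_Iz-d_I\|_\infty\le\alpha<1/T$ for a set $I$ of rows, then $C_Iz'=d_I$ is solvable. Moreover, orthogonal projection onto its solution set moves each coordinate of $z$ by at most $T\alpha$.

Let $C$ have $r$ rows. Put $\delta_j=2^{-k}T^{-4j}$ and $\delta=\delta_{r+2}$. For some $j\in\{1,\dots,r+1\}$, no slack of $z$ lies in $(\delta_{j+1},\delta_j]$. Let $I$ consist of the rows with slack at most $\delta_{j+1}$.

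Round $z$ to multiples of $\delta_{j+1}/T$ and project onto $C_Iz'=d_I$. This is in NC [2]. Each coordinate moves by at most $3T\delta_{j+1}\le2^{-k}$. The other slacks change by at most $3T^2\delta_{j+1}\le\delta_j$, so they remain nonnegative. ∎

*Proof of Theorem 1.3:* Consider first Theorem 1.2, with $G>0$. Let $(x^*,y^*)$ be an optimal pair of length $L^{O(1)}$. Let $W=2^{L'^{O(1)}}$ be large, and in particular more than twice every entry of this pair and of the starting pair in absolute value.

Replace the infinite capacities by $W$. Add the columns $\pm\mathbf 1_v$, with capacity 1 and profit $-W$. The starting gap is unchanged, and $(x^*,y^*)$ remains optimal. Now all feasible flows are bounded and every $y$ is feasible. Applying (1) to $(x^*,y)$ shows that $\|y\|_\infty\le W+2G$ in every pair with gap at most $2G$.

After each iteration of the loops of Section 5.1, shorten the flow by Proposition 7.1 and the prices by plain rounding. Keep the previous iterate if it is better. Each loop reduces an error geometrically to a target that is at least $2^{-L'^{O(1)}}$. With polynomial precision, the rounding therefore costs only a constant number of extra iterations. The loops are nested to constant depth, so all numbers keep polynomial length.

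Stop at a pair $(x,y)$ with gap at most $\epsilon G/2$. By (1) applied to $(x,y^*)$, the added columns carry at most $G/W$ in total. By (1) applied to $(x^*,y)$, we have $p_e(y)\le G/W$ for every originally uncapacitated $e$. For $W$ large enough, Proposition 7.1 applies to the original primal and dual constraints. It makes both vectors exactly feasible and adds at most $\epsilon G/2$ to the gap.

For Theorem 1.1, first test whether $t^*$ is zero or infinite. If it is neither, then $t^*\ge2^{-L^{O(1)}}$, and the infinite capacities can be replaced by $2^{L^{O(1)}}$. Shorten $(x,t)$ by Proposition 7.1 after each residual iteration. ∎

## 8. Concluding remarks

We have shown that generalized circulation can be approximated in polylogarithmic parallel time, independently of the magnitudes of the data. Several features of the theorems are needed.

The use of matching is unavoidable, because a $(1-1/(2n))$-optimal flow determines the size of a maximum bipartite matching. The depth in Theorem 1.3 cannot be made polylogarithmic in $L'$ unless P = NC, because an exponentially small $\epsilon$ determines the exact value of an ordinary maximum flow [8].

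With three nonzero entries per column, approximation within any factor is P-hard (compare [20]). Given a monotone circuit, take the column $\mathbf 1_g$ for each true input $g$. For an OR gate $g$ with inputs $i,j$, take $\mathbf 1_g-\mathbf 1_i$ and $\mathbf 1_g-\mathbf 1_j$. For an AND gate, take $\mathbf 1_g-\mathbf 1_i-\mathbf 1_j$. With unit capacities and a unit demand at the output, $t^*>0$ if and only if the output is true.

If $b$ may have mixed signs, then deciding whether $t^*>0$ amounts to deciding whether an uncapacitated transshipment problem is feasible. This is P-complete even for ordinary networks, by [15] and the usual elimination of capacities. For the same reason, Theorem 1.2 needs a primal starting point.

A dual starting point is always available when the capacities are finite, since $y=0$ is then feasible. In general, finding one means solving a system with two variables per inequality. The polylogarithmic-time algorithm of [17] for that problem uses quasipolynomially many processors.

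The exponent in our processor bound is very large, and we have not tried to reduce it. It would be interesting to achieve the same depth with work close to that of the best sequential algorithms.
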